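\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Competitive Exclusion Principle for Neuromorphic Control\\
\Large Lightly Damped Structures with Arbitrary Resonances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
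\maketitle

\begin{abstract}
Neuromorphic rhythmic control is well understood for one pendulum. Flexible bodies have many modes, several actuators, and often internal resonances. We study linear structures with finitely many modes, driven by uncoupled one-bit reflexes that are collocated and sense every mode. Excitatory reflexes fire a burst at zero crossings, and inhibitory reflexes fire a much longer one at crossings of a threshold. All bursts are short, and the damping is at most a small multiple of the excitatory burst width. No non-resonance condition is imposed. We show that, under small persistent noise, every solution that does not start near rest almost surely ends close to the free motions that locally maximize the mean absolute output, less a damping term, below the thresholds. With $r$ thresholds, these motions contain at most $r$ independent rhythms. In particular, one threshold produces a nearly periodic motion of prescribed peak value whenever all resonances come from pairwise commensurability, as in strings and square membranes. Examples show that zero-crossing excitation alone can fail on such plants, that the bound $r$ is attained, and that periodicity can fail for other spectra.
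\end{abstract}

\section{INTRODUCTION}

Animals move by exciting the resonances of their bodies with short bursts of activity timed by sensory events. Neuromorphic control aims to reproduce this strategy with event-based hardware. Following~\cite{schmetterling}, Medvedeva, Franci, and Casta\~nos~\cite{mfc} formalized it as a loop of threshold sensors, one-bit events, and bursts. They posed the problem of producing a periodic output of desired amplitude, and studied it on a pendulum by harmonic balance and an assumed separation of timescales. They left open how to choose the events for other plants.

Rigorous results now exist for the linearized pendulum~\cite{petri} and, locally, for entrained rotations~\cite{wu}. A small-gain theorem covers loops whose events alternate one-to-one~\cite{cecconi}, and dominance theory covers smooth loops designed from a model~\cite{che}. For bodies with many degrees of freedom, entrainment by uncoupled neural oscillators has been observed in experiments~\cite{williamson} and explained by harmonic balance~\cite{futakata}. Selection of one mode among several is known for cubic averaged equations with incommensurate frequencies (see, e.g.,~\cite{jonsson}).

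However, the frequencies of strings, rods, and square membranes are rationally dependent, and a threshold nonlinearity couples the dependent modes strongly. The waveform is then far from sinusoidal, and the amplitude equations do not separate from the phases. This changes the behavior of the loop. We show in Proposition~\ref{prop:fail} that the zero-crossing reflex of~\cite{mfc}, at constant burst width, can lock forever into three incommensurate rhythms.

We therefore add a second kind of reflex, which opposes crossings of a threshold, in the spirit of mixed feedback~\cite{sepulchre}. We consider collocated linear structures in the limit of short bursts, strong inhibition, and light damping, with any number of modes and reflexes and with arbitrary resonances. We prove that the closed loop ascends an explicit function over the convex set of free motions that respect the thresholds. With small persistent noise, it almost surely ends near local maximizers from every initial state not near rest. These maximizers obey an exclusion principle: \emph{there are no more independent rhythms than thresholds}. The number of excitatory reflexes plays no role in this bound. For a large class of spectra, one inhibitory reflex thus synchronizes the whole structure and sets its peak value, with no model, clock, or adaptation in the controller.

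The name comes from ecology, where the number of species is bounded by the number of limiting factors~\cite{levin}. The closest mathematical idea is in blind source separation, where additivity of the range over independent sources rules out spurious optima~\cite{vrins}. We also use the reduction of input delays~\cite{artstein}, the penalty approach to variational inequalities~\cite{brezis}, and the idea that small bounded noise selects attractors~\cite{ruelle}.

\section{GENERAL ARCHITECTURE}

\subsection{Plant}

The reflexes are indexed by a finite set $\cI_+\cup\cI_-$. Those in $\cI_+$ are excitatory, with $1\in\cI_+$. Those in $\cI_-$ are inhibitory, and $r=|\cI_-|$. Reflex $i$ senses a displacement $y_i$ and applies a force $u_i$ at the same location. Several reflexes may share a location. In complex modal coordinates $z\in\CC^n$, the plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
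 \dot z_l&=(j\omega_l-\beta\delta_l)z_l-\frac{j}{\omega_l}\Big(\sum_i b_{il}u_i+b_{1l}w\Big)+d_l\;,\\
 y_i&=\re\sum_{l=1}^n b_{il}z_l\;.
\end{aligned}
\end{equation}
Here $\beta>0$ is the excitatory burst width, $\delta_l\ge0$ is the damping measured in units of $\beta$, $w$ is noise, and $d$ is an unmodeled perturbation. With a single location, \eqref{eq:plant} realizes $P(s)=\sum_l b_{1l}^2/((s+\beta\delta_l)^2+\omega_l^2)$.

\begin{assumption}\label{ass:plant}
The frequencies $\omega_l>0$ are distinct, and all $b_{il}$ are real and nonzero.
\end{assumption}

We write $\Omega=\diag(\omega_l)$, $\Delta=\diag(\delta_l)$, $b_i=(b_{il})_l$, and $\langle x,z\rangle=\re\sum_l x_l\bar z_l$.

\subsection{Neuromorphic sensors and actuation}

An excitatory reflex has threshold $A_i=0$. At each crossing, it fires a unit pulse of width $\beta$ whose sign is the direction of the crossing. This is the actuation rule of~\cite{mfc}. An inhibitory reflex has threshold $A_i>0$ and fires a pulse of the opposite sign and of width $k\beta$, with $k\ge1$.

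Let $s_i(t)$ indicate the side of the threshold on which $y_i(t)$ lies. The sum of the pulses telescopes, even when they overlap, and gives
\begin{equation}\label{eq:u}
 u_i(t)=\begin{cases}
 \phantom{-}\frac12\big(s_i(t)-s_i(t-\beta)\big) & \text{if $i\in\cI_+$}\\[2pt]
 -\frac12\big(s_i(t)-s_i(t-k\beta)\big) & \text{if $i\in\cI_-$}
 \end{cases}\;.
\end{equation}

\begin{assumption}\label{ass:sensor}
The signals $s_i:[-k\beta,\infty)\to[-1,1]$ are measurable, and $s_i(t)=\sign(y_i(t)-A_i)$ whenever $t\ge0$ and $|y_i(t)-A_i|>\beta$.
\end{assumption}

A \emph{solution} is any trajectory of \eqref{eq:plant}--\eqref{eq:u} with this property. This covers ideal crossings and sliding motions. It also covers sensors with a small hysteresis, for which solutions exist, are unique, and have finitely many events in finite time.

\begin{assumption}\label{ass:noise}
We have $|d(t)|\le\beta/k$ and $w(t)=\beta\eta\,\xi_q$ on $[qT_0,(q+1)T_0)$, $q=0,1,\dots$. Here $\eta\in[0,1]$, the period $T_0<\pi/\max_l\omega_l$ is fixed, and the $\xi_q$ are independent fair signs.
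\end{assumption}

A solution is \emph{causal} if each $\xi_q$ is independent of the history of all signals before time $qT_0$. Our small parameter is
\[
 \mu=1/k+k^2\beta\;.
\]
It is small when inhibitory bursts are short, yet much longer than excitatory ones.

\subsection{Problem formulation and main result}

The free undamped motion from $z$ has outputs and peak values
\[
 Y_i(z,t)=\langle z,e^{-j\Omega t}b_i\rangle\;,\qquad M_i(z)=\sup_t Y_i(z,t)\;.
\]
Let $\GG$ be the closure of $\{e^{j\Omega t}\mid t\in\RR\}$, which is a torus. By Weyl's theorem, $e^{j\Omega t}$ equidistributes in $\GG$, uniformly in the starting time. We regard $Y_i(z)$ as a random variable on $\GG$ with Haar measure, so that $\EE$ is also the time average. Define
\begin{equation}\label{eq:F}
\begin{aligned}
 F(z)&=\frac12\sum_{i\in\cI_+}\EE|Y_i(z)|-\frac12\langle z,\Delta z\rangle\;,\\
 \cC&=\{z\mid M_i(z)\le A_i\text{ for all }i\in\cI_-\}\;.
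\end{aligned}
\end{equation}
For $z\neq0$, $Y_i(z)$ is a nonzero analytic function on $\GG$. Its zero set is therefore null, and $F$ is $C^1$ away from the origin. A point $z\in\cC\setminus\{0\}$ is \emph{critical} if $\nabla F(z)$ belongs to the normal cone $N_\cC(z)$ of the convex set $\cC$. A \emph{summit} is a connected component of the critical set that consists of local maximizers of $F$ on $\cC$.

A partition of a set of frequencies into nonempty blocks is \emph{independent} if the $\QQ$-spans of the blocks form a direct sum. The \emph{number of independent rhythms} $\nu(z)$ is the largest number of blocks in an independent partition of $\{\omega_l\mid z_l\ne0\}$. For instance, the frequencies $\{1,2,3\}$ form one rhythm, while $\{1,2,\sqrt2\}$ form two.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:plant}--\ref{ass:noise} hold, with $r\ge1$. There is $\delta_0>0$, depending only on the $\omega_l$, $b_{il}$, and $A_i$, such that the following holds for each fixed $\delta\in[0,\delta_0]^n$.
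\begin{enumerate}[(a)]
\item There are finitely many summits, and at least one. Every point $z$ of a summit satisfies
\[
 1\le\nu(z)\le\#\{i\in\cI_-\mid M_i(z)=A_i\}\le r\;.
\]
\item For each $\varepsilon>0$ there is $\eta_0>0$ such that, if $\eta,\mu\le\eta_0$, then for every realization of the noise, every solution with $|z(0)|\ge\varepsilon$ eventually stays within $\varepsilon$ of the critical set. Every solution that starts on a summit stays within $\varepsilon$ of it.
\item For each $\varepsilon>0$ and $\eta\in(0,\eta_0]$ there is $\mu_0>0$ such that, if $\mu\le\mu_0$, then every causal solution with $|z(0)|\ge\varepsilon$ eventually stays within $\varepsilon$ of a single summit, with probability one.
\end{enumerate}
\end{theorem}

There is no upper bound on $|z(0)|$. Parts (b) and (c) identify the summits as exactly the possible long-term regimes under small noise.

\section{CLOSED-LOOP ANALYSIS}

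The proof has four steps:
\begin{enumerate}
\item On a fast timescale, inhibition brings the state to $\cC$.
\item On a slow timescale, the state ascends $F$ within $\cC$.
\item A motion with too many rhythms lies inside a segment of $\cC$ along which $F$ is strictly convex, so it is not a local maximizer.
\item Noise lets the state leave every critical component that is not a summit.
\end{enumerate}

Over long windows, the mean of $Y_i(z,\cdot)$ tends to $0$ and its mean square tends to $\frac12\sum_l b_{il}^2|z_l|^2$, uniformly for $|z|=1$. Since these functions are uniformly bounded, there are $m,L_0>0$ such that, for $|z|=1$ and every time window $W$ of length $L_0$,
\begin{equation}\label{eq:swing}
 \max_W Y_i(z,\cdot)\ge m\;,\qquad \min_W Y_i(z,\cdot)\le-m\;,\qquad \EE|Y_i(z)|\ge m\;.
\end{equation}
Hence $\cC$ is compact, and it contains a ball around the origin. We take $\delta_0$ so small that
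\begin{equation}\label{eq:radial}
 F(z)\ge\langle\nabla F(z),z\rangle\ge m|z|/4 \qquad\text{if $z\ne0$ and $\dist(z,\cC)\le1$}\;.
\end{equation}
The critical set is then a compact subset of $\partial\cC$. Its components are invariant under $\GG$, because $F$ and $\cC$ are invariant and $\GG$ is connected.

\subsection{Fast dynamics}

We first remove the delays. Write $u_i(t)=v_i(t)-v_i(t-\beta_i)$. For $i\in\cI_+$ we take $\beta_i=\beta$ and $v_i=s_i/2$. For $i\in\cI_-$ we take $\beta_i=k\beta$ and $v_i=-\chi_i$, where $\chi_i=(1+s_i)/2\in[0,1]$. With $p_l=j\omega_l-\beta\delta_l$, define
\[
 \zeta_l(t)=e^{-j\omega_lt}\Big(z_l(t)+\sum_i\frac{jb_{il}}{\omega_l}\int_{t-\beta_i}^t e^{p_l(t-t'-\beta_i)}v_i(t')\,\rd t'\Big)\;.
\]
Then $\zeta=e^{-j\Omega t}z+O(k\beta)$, so it suffices to prove the theorem for $\zeta$, with $\varepsilon/2$ in place of $\varepsilon$ in the conclusions. On differentiating, the delayed terms cancel. The coefficient of $e^{-j\omega_lt}v_i(t)$ becomes
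\[
 -\frac{jb_{il}}{\omega_l}\big(1-e^{-p_l\beta_i}\big)=b_{il}\beta_i+O(\beta_i^2)\;.
\]
In the slow time $\tau=\beta t$, we obtain
\begin{equation}\label{eq:zeta}
 \frac{\rd\zeta}{\rd\tau}=h+\mathsf w-k\sum_{i\in\cI_-}\chi_ie^{-j\Omega t}b_i+O(\mu)\;,
\end{equation}
where
\[
 h=\frac12\sum_{i\in\cI_+}s_ie^{-j\Omega t}b_i-\Delta\zeta\;,\qquad
 \mathsf w=-j\eta\,\xi_q\,e^{-j\Omega t}\Omega^{-1}b_1\;.
\]

Let $x\in\cC$ and $i\in\cI_-$. Since $Y_i(x,t)\le A_i$ and $y_i=Y_i(\zeta,t)+O(k\beta)$, Assumption~\ref{ass:sensor} gives
\[
 \chi_i\langle\zeta-x,e^{-j\Omega t}b_i\rangle\ge\chi_i\big(Y_i(\zeta,t)-A_i\big)\ge\big(Y_i(\zeta,t)-A_i\big)_+-O(k\beta)\;.
\]
With $G(z,t)=\sum_{i\in\cI_-}(Y_i(z,t)-A_i)_+$, it follows that
\begin{equation}\label{eq:VI}
 \frac12\frac{\rd}{\rd\tau}|\zeta-x|^2\le\langle\zeta-x,h+\mathsf w\rangle-kG(\zeta,t)+O(\mu)\big(1+|\zeta-x|\big)\;.
\end{equation}
Since $\Delta\ge0$ and $\cC$ is bounded, the first term on the right is at most a constant times $|\zeta-x|$.

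\begin{proposition}\label{prop:fast}
There is a function $\vartheta(\mu)\ge\sqrt\mu$, tending to $0$ with $\mu$, such that for small $\mu$ every solution reaches $\dist(\zeta,\cC)\le\vartheta$ and satisfies $\dist(\zeta,\cC)\le2\vartheta$ from then on.
\end{proposition}

\begin{proof}
By a diagonal argument, it suffices to treat a fixed $\vartheta>0$. On the compact set $\{\dist(z,\cC)=\vartheta\}$, the function $\EE G(z)$ is continuous and positive. Hence there are $L,c>0$ such that, on this set and for all $t$,
\begin{equation}\label{eq:penalty}
 \frac1L\int_t^{t+L}G(z,t')\,\rd t'\ge c\dist(z,\cC)\;.
\end{equation}
The left side is convex in $z$ and vanishes on $\cC$. Following the ray from the projection of $z$ onto $\cC$, we see that \eqref{eq:penalty} holds whenever $\dist(z,\cC)\ge\vartheta$.

Suppose that $D=\dist(\zeta,\cC)\ge\vartheta$ at the start of a window of length $L$, and let $x$ be the projection of $\zeta$ at that time. During the window, $\zeta$ moves by $O(k\beta L)(1+|\zeta|)=o(1)D$ as $\mu\to0$. The mean of the right side of \eqref{eq:VI} is thus at most $(c'-kc/2)D$, with $c'$ depending only on $\vartheta$ and the plant. For small $\mu$ this is at most $-D$, so the distance decreases by at least $\beta L$. In a window that starts with $D\le2\vartheta$, the state moves by $o(1)$. Both claims follow.
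\end{proof}

We call a solution \emph{settled} from the first time at which $\dist(\zeta,\cC)\le\vartheta(\mu)$.

\subsection{Slow dynamics}

\begin{proposition}\label{prop:limit}
Consider a sequence of solutions with $\mu\to0$ and $\eta\to\bar\eta$. Let each be settled at some slow time, which we shift to $0$. Along a subsequence, $\zeta$ converges locally uniformly to a Lipschitz curve $\phi$ in $\cC$, and $\mathsf w$ converges weak-$*$ to some $\bar w$. For almost every $\tau$ with $\phi(\tau)\ne0$,
\begin{equation}\label{eq:DI}
 \nabla F(\phi)+\bar w-\phi'\in N_\cC(\phi)\;.
\end{equation}
If $\bar\eta=0$ and $\phi(0)\neq0$ is not critical, then $F(\phi(\tau))>F(\phi(0))$ for all $\tau>0$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:VI} with $x$ the projection of $\zeta(\tau_1)$ onto $\cC$. It bounds the derivative of $(|\zeta-x|^2+\mu)^{1/2}$ above by a constant $c$. Thus $|\zeta(\tau_2)-\zeta(\tau_1)|\le c|\tau_2-\tau_1|+o(1)$. The Arzel\`a--Ascoli argument and the boundedness of $\mathsf w$ give the subsequence.

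Take a compact interval on which $\phi\ne0$. For $i\in\cI_+$, we have $s_i=\sign Y_i(\phi(\tau),t)$ except where $|Y_i(\phi(\tau),t)|=o(1)$. The pair $(\tau,e^{j\Omega t})$ equidistributes in the product of the interval with $\GG$, and the zero set of $Y_i(\phi(\tau))$ is closed and null in this product. Therefore $h$ converges weak-$*$ to $\nabla F(\phi)$. Drop the term $-kG$ in \eqref{eq:VI}, integrate, pass to the limit, and differentiate. This gives
\[
 \langle\phi-x,\phi'\rangle\le\langle\phi-x,\nabla F(\phi)+\bar w\rangle
\]
almost everywhere, for all $x$ in a countable dense subset of $\cC$. This is \eqref{eq:DI}.

Where $\phi$ is differentiable, $\phi'$ is orthogonal to $N_\cC(\phi)$, since $\phi$ lies in $\cC$ both before and after that time. If $\bar\eta=0$, then $\bar w=0$ and so $\frac{\rd}{\rd\tau}F(\phi)=|\phi'|^2$. By \eqref{eq:radial}, $\phi$ stays away from $0$. If $F(\phi(\tau))=F(\phi(0))$ for some $\tau>0$, then $\phi$ is constant on $[0,\tau]$, and $\phi(0)$ is critical by \eqref{eq:DI}.
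\end{proof}

In the presence of resonances, $F$ need not be $C^2$ and $\cC$ has a complicated boundary. We use two published facts to control the critical set. First, an everywhere convergent parametric integral of a semialgebraic function is definable in the o-minimal structure $\RR_{\mathrm{an},\exp}$~\cite{clr,cm}. Second, a definable set has finitely many connected components, and two points of a component are joined within it by a continuous path that is $C^1$ outside finitely many points~\cite{vddm}.

\begin{proposition}\label{prop:finite}
The critical set has finitely many components, and $F$ is constant on each.
\end{proposition}

\begin{proof}
The torus $\GG$, with its Haar measure, is the image of a standard torus under a monomial map. Parametrizing each circle rationally shows that $\cC$ is semialgebraic and that $F$ is definable. Hence the critical set is definable. Along a $C^1$ path in it, the velocity is orthogonal to $N_\cC$, and therefore to $\nabla F$.
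\end{proof}

The next result carries the monotonicity of $F$ over to the actual loop, on an infinite horizon.

\begin{proposition}\label{prop:ratchet}
Let $a>0$. If $\eta$ and $\mu$ are small enough, every solution that is settled at $\tau_0$ with $F(\zeta(\tau_0))\ge2a$ satisfies $F(\zeta(\tau))>F(\zeta(\tau_0))-a$ for all $\tau\ge\tau_0$.
\end{proposition}

\begin{proof}
Otherwise there is a sequence with $\eta,\mu\to0$ along which $F(\zeta(\tau_0))\to F_0\ge2a$ and $F$ first drops by $a$ at some time $\tau_2$. By Proposition~\ref{prop:finite}, we can pick $\gamma\in(F_0-a,F_0)$ that is not a critical value. Let $\tau_1<\tau_2$ be the last time before $\tau_2$ at which $F(\zeta)=\gamma$, and apply Proposition~\ref{prop:limit} from $\tau_1$. The limit $\phi$ is continuous, so $\tau_2-\tau_1$ is bounded away from zero. Thus $F(\phi(\tau))\le\gamma=F(\phi(0))$ for small $\tau>0$. Since $\phi(0)$ is nonzero and not critical, this is a contradiction.
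\end{proof}

\subsection{Exclusion}

\begin{proposition}\label{prop:exclusion}
If $\delta_0$ is small enough, every local maximizer $z$ of $F$ on $\cC$ satisfies $1\le\nu(z)\le\#\{i\in\cI_-\mid M_i(z)=A_i\}$.
\end{proposition}

\begin{proof}
By \eqref{eq:radial}, $z\ne0$ and at least one threshold is attained. Suppose that $p=\nu(z)$ exceeds the number of attained thresholds. Write $z=\sum_{c=1}^p\alpha_ce_c$, where $\alpha_c>0$ and $e_c$ is a unit vector supported on the $c$th block of an independent partition. All constants below depend only on the $\omega_l$, $b_{il}$, and $A_i$.

\emph{A segment in $\cC$.} For integers $n_l$, the character $\prod_l g_l^{n_l}$ of $g\in\GG$ has mean $1$ if $\sum_l n_l\omega_l=0$, and mean $0$ otherwise. On the support of $z$, this sum vanishes if and only if it vanishes on each block. The coordinates of $g$ in different blocks are therefore independent. So are $Y_i(e_1),\dots,Y_i(e_p)$, for each $i$, and hence
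\[
 M_i\Big(\sum_c\alpha_c'e_c\Big)=\sum_c\alpha_c'M_i(e_c)\qquad\text{whenever all $\alpha'_c\ge0$}\;.
\]
Choose a unit vector $v\in\RR^p$ with $\sum_cv_cM_i(e_c)=0$ for every attained threshold $i$, and put $e=\sum_cv_ce_c$. Then $|e|=1$, and $z\pm se\in\cC$ for small $s>0$.

For an attained threshold, the bounded vector $(M_i(e_c))_c$ is orthogonal to $v$ and has scalar product $A_i$ with $\alpha$. Since $|\alpha|=|z|$ is bounded, the angle between the lines $\RR\alpha$ and $\RR v$ is bounded below by a positive constant.

\emph{Convexity along the segment.} Let $X_c=Y_1(e_c)$. As a function of time, $X_c$ is uniformly Lipschitz, and by \eqref{eq:swing} it sweeps $[-m,m]$ in every window of length $L_0$. The fraction of time that it spends in a subinterval of $[-m,m]$ is thus at least a constant times the length of that subinterval. By independence, the law of $X=(X_1,\dots,X_p)$ dominates $c_1$ times Lebesgue measure on $[-m,m]^p$, with $c_1>0$.

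Use the identity $|a+b|+|a-b|-2|a|=2(|b|-|a|)_+$ for the term $i=1$ of $F$, and convexity for the other terms of the sum. We get
\[
 F(z+se)+F(z-se)-2F(z)\ge c_1\int_{[-m,m]^p}\big(s|v\cdot x|-|\alpha\cdot x|\big)_+\rd x-\delta_0s^2\;.
\]
By the bound on the angle, $|v\cdot x|$ is bounded below on a ball of fixed radius inside the cube, centered on the hyperplane $\alpha\cdot x=0$. Within this ball, the integrand is at least a constant times $s$ on a slab of width proportional to $s$. The right side is therefore at least $(c_2-\delta_0)s^2$ for small $s$, with $c_2>0$. If $\delta_0<c_2$, then $z$ is not a local maximizer.
\end{proof}

\subsection{Selection by noise}

The mean of $\mathsf w$ over the $q$th noise interval is $\eta\xi_qe^{-j\Omega qT_0}\kappa$, where
\[
 \kappa=-\frac{j}{T_0}\int_0^{T_0}e^{-j\Omega t}\Omega^{-1}b_1\,\rd t
\]
has no zero entry. We say that the noise \emph{aims at} $x$ when
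\[
 \xi_q=-\sign\big\langle\zeta-x,e^{-j\Omega qT_0}\kappa\big\rangle\;,
\]
with $\zeta$ evaluated at $t=qT_0$ and $\sign0=1$. The $2n$ numbers $e^{\pm j\omega_lT_0}$ are distinct. For a unit vector $e$, the mean over $q$ of $\langle e,e^{-j\Omega qT_0}\kappa\rangle^2$ therefore tends uniformly to $\frac12\sum_l|e_l\kappa_l|^2$. The mean absolute value is thus bounded below by a constant $c_3>0$. Consequently, if $\eta$ is fixed and the noise aims at $x$, the limit in Proposition~\ref{prop:limit} satisfies
\begin{equation}\label{eq:drift}
 \langle\phi-x,\bar w\rangle\le-\rho|\phi-x|\quad\text{almost everywhere}\;,\qquad\rho=c_3\eta\;.
\end{equation}

Fix $\eta,\gamma>0$ and let $\cC_\gamma=\{x\in\cC\mid F(x)\ge\gamma\}$. By uniform continuity of $\nabla F$ near $\cC_\gamma$, there is $\ell>0$ such that $x\in\cC_\gamma$ and $|z-x|\le3\ell$ imply $z\neq0$ and
\begin{equation}\label{eq:taylor}
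 \langle z-x,\nabla F(z)\rangle\le F(z)-F(x)+\tfrac12\rho|z-x|\;.
\end{equation}

\begin{proposition}\label{prop:steer}
Let $x\in\cC_\gamma$ and $a>0$, and let $\mu$ be small enough. Suppose that a settled solution has $|\zeta-x|\le2\ell$, and that the noise aims at $x$ for the next $8\ell/\rho$ units of slow time. At some time in this interval, $|\zeta-x|<a$ or $F(\zeta)>F(x)+\rho a/8$.
\end{proposition}

\begin{proof}
Otherwise, Proposition~\ref{prop:limit} gives a limit curve for which $D=|\phi-x|\ge a$ and $F(\phi)\le F(x)+\rho a/8$ throughout the interval. By \eqref{eq:DI}, \eqref{eq:drift}, and \eqref{eq:taylor},
\[
 DD'\le\tfrac18\rho a+\tfrac12\rho D-\rho D\le-\tfrac38\rho D
\]
as long as $D\le3\ell$. Since $D(0)\le2\ell$, the distance would reach zero within the interval, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Proposition~\ref{prop:finite}, there are finitely many summits, and the component of a global maximizer is one of them. The bound is Proposition~\ref{prop:exclusion}.

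(b) Let $|z(0)|\ge\varepsilon$. The solution settles either at time zero or at a point outside $\cC$. By \eqref{eq:radial}, $F(\zeta)\ge2\gamma$ at that time, where $\gamma>0$ depends only on $\varepsilon$ and the fixed data. By Proposition~\ref{prop:ratchet}, $F(\zeta)>\gamma$ from then on.

There is $c\in(0,\gamma)$ with the following property. For small $\eta$ and $\mu$, whenever a settled solution has $F(\zeta)\ge\gamma$ and is at least $\varepsilon/2$ away from the critical set, $F$ gains at least $c$ in one unit of slow time. Indeed, a sequence of counterexamples with $c,\eta,\mu\to0$ would contradict the last claim of Proposition~\ref{prop:limit}. By Proposition~\ref{prop:ratchet} with $a=c/2$, a gain of $c/2$ is permanent. Since $F$ is bounded near $\cC$, the solution eventually stays within $\varepsilon/2$ of the critical set.

Let $K$ be a summit, with value $F_K$. Near $K$ we have $F\le F_K$ on $\cC$. A nearby point of $\cC$ with $F=F_K$ is a local maximizer, hence critical, and so lies in $K$ by Proposition~\ref{prop:finite}. We can therefore choose an open neighborhood $U$ of $K$, within $\varepsilon/2$ of $K$, and $a\in(0,F_K/4)$ such that $F\le F_K-4a$ on $\cC\cap\partial U$. Define
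\[
 \cT_K=\{z\in U\mid F(z)>F_K-a\}\;.
\]
A settled solution that enters $\cT_K$ has $F>F_K-2a$ forever, by Proposition~\ref{prop:ratchet}. For small $\mu$, the points of $\partial U$ within $2\vartheta$ of $\cC$ have $F<F_K-3a$. The solution therefore never leaves $U$. A solution with $z(0)\in K$ is settled and in $\cT_K$ at time zero, since $k\beta=o(\vartheta)$. We choose $\eta_0$ so that all of this holds for every summit.

(c) Fix $\eta\in(0,\eta_0]$, let $\cT$ be the union of the sets $\cT_K$, and take $x_0\in\cC_\gamma\setminus\cT$. Either $x_0$ is not a local maximizer, or it lies in a critical component containing a point that is not one. In both cases there are $x_1,\dots,x_N\in\cC_\gamma$, each within $\ell$ of its predecessor, such that
\[
 F(x_0)=\dots=F(x_{N-1})<F(x_N)\;.
\]
Choose $a\le\ell$ so small that $|z-x_N|<a$ implies $F(z)>F(x_0)+\rho a/8$. Starting within $\ell$ of $x_0$, let the noise aim at $x_1,\dots,x_N$ in turn, changing target when the state is within $a$ of the current one. By Proposition~\ref{prop:steer}, $F(\zeta)$ exceeds $F(x_0)+\rho a/8$ within a bounded slow time. From a small enough neighborhood of $x_0$, this raises $F$ by at least $\rho a/16$.

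Finitely many such neighborhoods cover the compact set $\cC_\gamma\setminus\cT$. For small $\mu$, together with $\cT$ they cover all settled states with $F\ge\gamma$. Since $F$ is bounded, a bounded number of repetitions brings the state into $\cT$.

We have thus found an integer $Q$, depending on $\beta$ but not on the state, and a rule that prescribes each of the next $Q$ signs from the past and leads into $\cT$. For a causal solution, the noise follows the rule with conditional probability at least $2^{-Q}$. The probability of avoiding $\cT$ during $J$ consecutive blocks of $Q$ signs is at most $(1-2^{-Q})^J$. So the solution almost surely enters some $\cT_K$, and by the proof of (b) it then stays near $K$.
\end{proof}

\section{CASE STUDY: RHYTHMS OF DESIRED AMPLITUDE ON RESONANT STRUCTURES}

\subsection{One threshold, one rhythm}

Group the frequencies into classes with rational pairwise ratios. We call the spectrum \emph{harmonic} if these classes form an independent partition. The following spectra are harmonic:
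\begin{enumerate}[i)]
\item Rationally independent frequencies.
\item Commensurate frequencies, as in uniform strings and pinned beams.
\item Frequencies whose squares are commensurate, as in square membranes. This is because the square roots of distinct squarefree integers are linearly independent over $\QQ$~\cite{besicovitch}.
\end{enumerate}
Here the structures are truncated to finitely many modes. When all reflexes share one location, repeated frequencies merge in $P(s)$ and unseen modes drop out, so a minimal realization meets Assumption~\ref{ass:plant} if equal frequencies have equal damping.

\begin{corollary}\label{cor:rhythm}
In the setting of Theorem~\ref{thm:main}, let there be one inhibitory reflex, with output $y$ and threshold $A^\star$, and any number of excitatory reflexes. Suppose that the spectrum is harmonic. Given $\varepsilon>0$, take $\eta>0$ small enough and then $\mu$ small enough. For every causal solution with $|z(0)|\ge\varepsilon$, there is almost surely a class, with fundamental period $T$, such that
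\[
 \limsup_{t\to\infty}|y_i(t+T)-y_i(t)|\le\varepsilon\quad\text{for all $i$}\;,\qquad
 \limsup_{t\to\infty}\Big|A^\star-\max_{[t,t+T]}y\Big|\le\varepsilon\;.
\]
If each class consists of odd multiples of one frequency, $y$ can be replaced by $|y|$ in the second bound.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(a), each point of a summit is supported on one class and has peak value $A^\star$. The class is the same over the summit, which is connected and avoids the origin. Over one period, $\zeta$ moves by $O(k\beta)$. The bounds follow from Theorem~\ref{thm:main}(c), applied with a smaller tolerance. With odd multiples only, the free motion changes sign after half a period.
\end{proof}

The period belongs to a finite list that does not depend on $\varepsilon$. In the last case of the corollary, the two bounds give the rhythmic specification of~\cite{mfc}. With even harmonics, the regulated quantity is the positive peak.

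\subsection{Excitation alone can fail}

Consider a single location, $b_{1l}=1$, equal dampings $\delta_l=\bar\delta>0$, and the frequencies
\begin{equation}\label{eq:rods}
 (2q-1)\sqrt c\;,\qquad q=1,\dots,N\;,\quad c=1,2,3\;.
\end{equation}
This is the spectrum of three clamped--free rods. With an inhibitory reflex and small $\bar\delta$, Corollary~\ref{cor:rhythm} applies in full. Without it, the three rhythms can coexist.

\begin{proposition}\label{prop:fail}
Let the plant \eqref{eq:rods}, with $N$ large and $d=0$, be driven by one excitatory reflex only. There is a nonempty compact set $K$ on which $\nu=3$ such that, for every $\varepsilon>0$ and all small enough $\eta$ and $\beta$, every solution starting in $K$ stays within $\varepsilon$ of $K$.
\end{proposition}

\begin{proof}
Rescaling $z$ reduces the study of $F$ to $\bar\delta=1/4$, so that $2F=\EE|X|-\frac12\EE X^2$ with $X=Y_1(z)$. The contributions $X_1,X_2,X_3$ of the three classes are independent and symmetric. Put $e_c=|X_c|-\frac12$ and $D^2=\sum_c\EE e_c^2$. Conditionally on the magnitudes $|X_c|$, averaging $|X|$ over the eight signs gives $\frac12\sum_c|X_c|+\frac12R$, where
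\[
 0\le R=\Big(2\max_c|X_c|-\sum_c|X_c|\Big)_+\le\Big(\sum_c|e_c|-\frac12\Big)_+\;.
\]
Hence $2F=\frac38-\frac12D^2+\frac12\EE R$. If at most one $|e_c|$ exceeds $1/16$, then $R\le(\max_c|e_c|-\frac38)_+\le\frac23\sum_ce_c^2$. The remaining event contributes $O(D^4)$ to $\EE R$, by independence and Chebyshev's inequality. Thus, uniformly in $N$,
\[
 \tfrac38-\tfrac12D^2\le2F\le\tfrac38-\tfrac16D^2+O(D^4)\;.
\]
Fix $D_0\in(0,\frac12)$ such that $2F\le\frac38-\frac17D_0^2$ when $D=D_0$. For large $N$, partial Fourier sums of square waves of height $\frac12$ give a state with $D^2<\frac27D_0^2$. The maximum of $F$ on the compact set $\{D\le D_0\}$ is then attained only where $D<D_0$.

Propositions~\ref{prop:limit}--\ref{prop:ratchet} hold with the same proofs for $r=0$ and $\cC=\CC^n$, for solutions starting in the compact set $\{F\ge0\}$. Here $k$ plays no role, $\mu$ is replaced by $\beta$, and every solution is settled. The critical component $K$ of a maximizer is thus a summit contained in $\{D<D_0\}$. All three classes are present on $K$, since a missing class gives $D\ge\frac12$. The trapping argument of Theorem~\ref{thm:main}(b) completes the proof.
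\end{proof}

\subsection{Sharpness}

Global maximizers of $F$ on $\cC$ lie on summits, and by Theorem~\ref{thm:main}(b) every summit is a long-term regime. We use this in two examples, with $\delta=0$ and all thresholds equal to $1$.

\emph{The bound $r$ is attained.} Take $r$ rationally independent frequencies and $r$ locations, each carrying one reflex of each kind. Let location $i$ see mode $i$ with coefficient $1$ and the other modes with a small coefficient. As this coefficient tends to zero, the maximum of $F$ on $\cC$ tends to $r/\pi$. Its maximum over states with a missing mode tends to $(r-1)/\pi$. The global maximizers therefore have $\nu=r$.

\emph{Periodicity can fail for spectra that are not harmonic.} Let $\lambda_1<\dots<\lambda_N$ be rationally independent, and take their positive differences as frequencies. Use one location with one reflex of each kind. No two frequencies are commensurate, so every periodic free motion in $\cC$ is a sinusoid and has $\EE|Y_1|\le2/\pi$. On the other hand,
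\[
 Y_1(t)=1-\frac1N\Big|\sum_{q=1}^Ne^{j\lambda_qt}\Big|^2
\]
is a free motion in $\cC$. By the central limit theorem, $1-Y_1$ converges in law to a unit exponential variable, and its second moments are bounded. Hence $\EE|Y_1|\to2/e>2/\pi$. For large $N$, the global maximizers have $\nu=1$ but are not periodic.

\section{CONCLUSIONS AND FUTURE WORKS}

For lightly damped collocated structures driven by short bursts, we identified the long-term regimes of a set of one-bit reflexes under small noise with the summits of the optimization problem \eqref{eq:F}. The description needs neither a sinusoidal approximation nor a non-resonance condition. It also gives a design rule: excitation may be distributed over many locations, while the number of inhibitory thresholds bounds the number of rhythms that survive.

The results are asymptotic. We give no numerical values for $\delta_0$, $\eta_0$, or $\mu_0$, and the bound on the capture time that follows from the proof is exponential in $1/\beta$. We prove periodicity up to a tolerance, and not the existence of an exact limit cycle. It remains to obtain practical bounds, to decide whether almost every solution approaches a summit without noise, and to treat strongly nonlinear bodies.

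\end{document}
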